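# Computational bounds and algorithms for learning the conditional effect of dosage from confounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under unconfoundedness and bounded overlap, an observational study determines conditional dose-response curves about as accurately as a randomized trial. We show that this fails for computationally efficient learners, and we determine by how much. Suppose that the outcome depends on the dose and on a low-dimensional representation of $d$ Gaussian covariates, and that doses follow an arbitrary unknown rule with bounded overlap. We define a sequence $\mathcal R_k$ through a moment problem that does not involve $d$. A polynomial-time algorithm reaches counterfactual error within an explicit factor of $\mathcal R_k$ from $\tilde O(d^{k/2})$ units. Statistical-query and low-degree learners cannot go below $\mathcal R_k$ with $d^{(k+1)/2-\varepsilon}$ units. Arbitrarily weak confounding can raise the required sample size from $\tilde O(d)$ to any power of $d$, even for one-hidden-layer ReLU networks. Under a standard lattice assumption, there is a model that a trial learns in polynomial time and that no polynomial-time method learns from a study whose propensity is within $1/\mathrm{poly}(d)$ of uniform.

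## 1 Introduction

The subject of this paper is what is lost when individual dose-response curves are learned from records instead of from an experiment. Health records cover many more patients than dose-finding trials, and they describe each patient in great detail. This detail makes it plausible that all confounders have been measured. It also forces the analyst to find the few features that govern the response, which is the task of representation learning.

Bellot, Dhir and Prando [1], extending [16], bound the counterfactual error of a predictor by its factual error plus a measure of dependence between its representation and the dose. They then train networks that penalize this dependence. Such a bound compares two errors of a given predictor. It leaves open whether a good representation can be *found*, and whether assignment bias makes it harder to find. Under bounded overlap this is the main remaining question, because the two excess errors are then automatically within a constant factor of each other.

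We answer it for Gaussian covariates. An assignment rule cannot destroy the information that the data carry about the representation. It can, however, move that information into high-order moments, where it is expensive to extract. The contributions are as follows.

1. *Matching bounds.* We determine the worst-case counterfactual error at sample sizes between $d^{k/2}$ and $d^{(k+1)/2}$, up to a factor that tends to one as confounding weakens (Theorems 1 and 2). This gives the exact sample-size exponent. The lower bounds are for statistical-query and low-degree learners.
2. *A separation from trials.* Under the continuous learning-with-errors assumption, confounding can defeat every polynomial-time method, whatever its training objective, while every efficient balance check passes (Theorem 3).
3. *Consequences for common models.* Monotone responses, polynomials and bias-free ReLU networks remain learnable from $\tilde O(d)$ units. ReLU networks with biases do not. A single instrument can make an otherwise easy problem hard (Theorems 4 and 5).

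## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_S$ for the projection onto a subspace $S$. The standard normal density is $\gamma$, and $\mathrm{He}_j$ are the monic Hermite polynomials. Constants $C$ never depend on $d$, and $\tilde O$ hides powers of $\log d$.

We observe $n$ independent units $(X,T,Y)$ with covariates $X\sim N(0,I_d)$, dose $T\in[0,1]$ and outcome $Y\in\mathbb R$.

**Assumption 1** (Unconfoundedness and consistency). *The potential outcomes $Y(t)$ are independent of $T$ given $X$, and $Y=Y(T)$.*

**Assumption 2** (Overlap). *The conditional density $\pi(t\mid x)$ of the dose lies in $[\Gamma^{-1},\Gamma]$.*

**Assumption 3** (Representation). *Given $X$, the outcome $Y(t)$ has law $\mathsf P(\cdot\mid Z,t)$, where $Z=UX$ and $U\in\mathbb R^{r\times d}$ has orthonormal rows. Moreover $\int_0^1\mathbb E\,Y(t)^2dt<\infty$.*

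The mean $g(z,t)$ of $\mathsf P(\cdot\mid z,t)$ is called the link. Except in Section 3.3, $\mathsf P$, $r$ and $\Gamma$ are fixed while $d\to\infty$. The matrix $U$ and the rule $\pi$ are unknown, and $\pi$ may depend on all $d$ covariates in any measurable way. The case $\Gamma=1$ is a randomized trial.

Let $P$ be the law of a unit in the study and $Q$ its law in the trial. Put $m(x,t)=g(Ux,t)$. The counterfactual error of a predictor is
$$\mathcal E(f)=\|f-m\|_Q^2=\int_0^1\mathbb E\big(f(X,t)-m(X,t)\big)^2dt .$$
This is the mean integrated squared error of [1] when the dose has a uniform marginal, and it is always within a factor $\Gamma$ of that quantity.

**Lemma 1** (Confounding is statistically cheap). *For every $f$, $\Gamma^{-1}\mathcal E(f)\le\|f-m\|_P^2\le\Gamma\mathcal E(f)$. Exhaustive search reaches any fixed accuracy from $O(d)$ units, uniformly in $U$ and $\pi$.*

The first claim is Assumption 2. For the second, clip $Y$ and replace $g$ by a bounded Lipschitz function, both at arbitrarily small $L^2$ cost. Then run least squares over a net of $e^{O(d)}$ matrices $U$, and apply Hoeffding's inequality with a union bound.

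### 2.1 Related work

Guarantees for balanced representations [1, 11, 16] and for regression under covariate shift [12] are statistical. So is the argument of Robins and Ritov [14] for the value of a known propensity, which concerns outcome models too large to be learned at all. The models here are statistically easy, by Lemma 1.

The closest work concerns Gaussian index models without treatment assignment. Damian, Pillaud-Vivien, Lee and Bruna [7] and Damian, Lee and Bruna [6] show that efficient recovery of $U$ takes about $d^{\max(1,k/2)}$ samples, where $k$ is a generative exponent or leap. Their labels follow a fixed law given a fixed number of directions. Diakonikolas, Iakovidis, Kane and Ren [8] allow adversarial label noise, with $d^{O(k)}$ samples. From [6, 8] we take the idea of growing a subspace through conditional Hermite moments, and from [6] the use of products of independently estimated unfoldings. Here the law of $(T,Y)$ may depend on every covariate and change with $d$. The worst case is then governed by a different quantity, which can be arbitrarily far from the generative leap. Polynomials and bias-free ReLU networks were learned without confounding in [4, 3], whose tail-filtering idea underlies Theorem 4(b).

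The lower bounds use the hidden-direction method of [9], the query model of [10], and the low-degree framework for estimation of [15, 17]. Continuous learning with errors is due to [2], and was applied to periodic neurons in [18]. Those neurons are hard without any confounding, whereas our model must be easy in a trial. In matrix completion, adversarial sampling is known to break particular algorithms, but reweighting repairs them [5]. In Theorem 3 no efficient repair exists.

## 3 Representation learning under unknown dose assignment

### 3.1 Preliminary definitions and bounds on counterfactual error

Suppose a learner has found part of the representation, so that $Z=A+H$ with $A$ known and $H$ unknown. Progress stops if nothing the learner sees is correlated with low-degree polynomials of $H$.

**Definition 1** (Mask). *Let $0\preceq\Sigma\preceq I_r$, and let $A\sim N(0,I-\Sigma)$ and $H\sim N(0,\Sigma)$ be independent. Draw $T$ from a density $\pi(\cdot\mid A,H)$ with values in $[\Gamma^{-1},\Gamma]$, and then $Y\sim\mathsf P(\cdot\mid A+H,T)$. The pair $(\Sigma,\pi)$ is a mask of order $k$ if*
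$$\mathbb E[p(H)\mid A,T,Y]=\mathbb E\,p(H)\quad\text{for every polynomial }p\text{ of degree at most }k. \tag{1}$$

**Definition 2** (Masked risk). *Set*
$$v(\Sigma)=\int_0^1\mathbb E\,\mathrm{Var}\big(g(A+H,t)\mid A\big)\,dt,\qquad \mathcal R_k(\Gamma)=\sup_{\text{masks of order }k}v(\Sigma).$$

Thus $\mathcal R_k(\Gamma)$ is the largest amount of heterogeneity that an assignment rule can hide from moments of order $k$. It is nonincreasing in $k$ and nondecreasing in $\Gamma$, and it does not involve $d$.

**Theorem 1** (Upper bound under every assignment rule). *Let $k\ge2$ and $\varepsilon>0$. For every sufficiently small $\delta>0$, the algorithm of Section 3.2 uses $n=\lceil d^{k/2}\log^{k+3}d\rceil$ units and $d^{O(k)}$ operations, and returns $\hat f$ with*
$$\mathcal E(\hat f)\le\Lambda\,\mathcal R_k(\Gamma)+\varepsilon,\qquad \Lambda=\tfrac14(\Gamma+\Gamma^{-1})^2 ,$$
*with probability tending to one as $d\to\infty$, uniformly in $U$ and $\pi$.*

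The converse concerns two standard models of efficient computation.

- A *statistical-query learner with sample size $n$* adaptively chooses $[0,1]$-valued functions of a unit. For each, it receives the mean $\mu$ up to an adversarial error of $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$.
- A learner has *degree $D$* if each prediction $\hat f(x,t)$ is a sum of square-integrable terms, each depending on at most $D$ of the $n$ units.

Both kinds of learner may know $\mathsf P$.

**Theorem 2** (Matching lower bound). *Suppose that the laws $\mathsf P(\cdot\mid z,t)$ have densities bounded by a constant $\bar p$ with respect to one probability measure. Let $k\ge1$, $0<\varepsilon<1$, $b=\varepsilon/(2k+2)$ and $n\le d^{(k+1)/2-\varepsilon}$. Then*
$$\liminf_{d\to\infty}\ \sup_{U,\pi}\ \mathbb E\,\mathcal E(\hat f)\ge\mathcal R_k(\Gamma)$$
*for every statistical-query learner making at most $\exp(d^b)$ queries. If the densities are also at least $1/\bar p$, the same holds for every learner of degree at most $d^b$.*

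The first condition covers finite outcome sets, and bounded links with Gaussian noise. Both conditions hold for bounded links with Laplace noise, and for binary outcomes with probabilities bounded away from 0 and 1.

Define
$$k^\star(\Gamma)=\inf\{k\ge2:\mathcal R_k(\Gamma)=0\}.$$
If $k^\star$ is finite, $\tilde O(d^{k^\star/2})$ units suffice for any fixed accuracy. If also $k^\star\ge3$, then $d^{k^\star/2-\varepsilon}$ units do not suffice for the learners of Theorem 2. In this sense the computational price of confounding is the change of exponent from $k^\star(1)/2$ to $k^\star(\Gamma)/2$.

This price comes entirely from not knowing $\pi$. If $\pi$ were known, keeping each unit with probability $1/(\Gamma\pi)$ would produce a trial of expected size $n/\Gamma$.

### 3.2 An algorithm suggested by the masked risk

Let $h_j(x)=(-1)^j\nabla^j\gamma_d(x)/(\sqrt{j!}\,\gamma_d(x))$ be the normalized Hermite tensor, where $\gamma_d$ is the density of $X$. We unfold it as a $d\times d^{j-1}$ matrix.

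For a subspace $S$ of dimension $s$, choose an orthonormal basis and use a fixed grid to cut the region $\{|P_Sx|^2\le s/\delta^2,\ |y|\le1/\delta\}$ of triples $(P_Sx,t,y)$ into cells of diameter at most $\delta$. Its complement is one further cell. Call this partition $\mathcal B(S)$.

Let $J=\lceil r/\delta^2\rceil$, split the sample into $2J+1$ equal batches, and set $S_0=\{0\}$. For $i=0,\dots,J-1$:

1. For each $B\in\mathcal B(S_i)$ and $1\le j\le k$, average $\mathbf 1_B\,h_j(X)$ over each of two fresh batches. Call the results $\hat M_{B,j}$ and $\hat M'_{B,j}$.
2. Let $\hat\Psi$ be the symmetric part of $\sum_{B,j}\hat M_{B,j}\hat M_{B,j}'^{\top}$.
3. Form $S_{i+1}$ by adding to $S_i$ the top $\ell_i=\lceil|\mathcal B(S_i)|/\delta^2\rceil$ eigenvectors of $\hat\Psi$.

The learned representation is $P_{S_J}x$. On the last batch, $\hat f$ averages $Y$ over the cells of the analogous partition of pairs $(P_{S_J}x,t)$, with value zero on empty cells.

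The algorithm knows neither $\mathsf P$ nor $\pi$. In contrast to a balancing penalty, it keeps directions that predict the dose. The dimension of $S_J$ is bounded in terms of $r$ and $\delta$ alone. That bound is of tower type, so Theorem 1 is a statement about the exponent of $d$.

### 3.3 Contrast with randomized trials

If the link may depend on $d$, the gap extends to all polynomial-time learners.

**Assumption 4** (Continuous learning with errors). *Let $u$ be a uniformly random unit vector. Consider pairs $(X,\Theta)$ with $X\sim N(0,I_d)$ and $\Theta=6\sqrt d\,u^\top X+e \bmod 2\pi$, where $e\sim N(0,d^{-2})$ is independent. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing polynomially many such pairs from pairs in which $\Theta$ is uniform and independent of $X$.*

By the main theorem of [2], this follows from the worst-case quantum hardness of approximating the shortest vector problem (GapSVP) within polynomial factors.

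Let $N_1=9d$, $N_2=9d+1$, $\omega_i=6\sqrt{dN_i}$, $z=u^\top x$ and $\alpha_i=\omega_iz-2\pi t$. For an unknown sign $s$, let $Y\in\{-1,1\}$ have mean $g$, where
$$g(z,t)=\frac{\sin\alpha_2+s(2t-1)\cos\alpha_1}{8(1-\eta\cos\alpha_1)},\qquad \pi(t\mid x)=1-\eta\cos\alpha_1 . \tag{2}$$

**Theorem 3** (Randomization has computational value). *Let $d^{-c}\le\eta\le1/8$ for a fixed $c$, and let $u$ and $s$ be uniformly random. For large $d$, the average effect $\mathbb E[Y(1)-Y(0)]$ has sign $s$ and size at least $\eta/9$, and the following hold.*

*(a) From a trial, a polynomial-time learner has expected error $O(d^3/(n\eta^2))$, and it misidentifies $s$ with probability $O(1/(n\eta^2))$.*

*(b) From the study (2), exhaustive search reaches any fixed accuracy with $O(d\log d)$ units.*

*(c) Under Assumption 4, the study (2) is computationally indistinguishable from one in which $X$, $T$ and $Y$ are independent. Every polynomial-time learner guesses $s$ with probability at most $\frac12+o(1)$. If its predictor can be evaluated in polynomial time, its expected error is at least $(1+\eta)^{-2}/96-o(1)$. For comparison, the zero predictor has error at most $(1-\eta)^{-2}/96+o(1)$.*

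Part (c) covers polynomial-time training with HSIC or Wasserstein penalties [1], propensity heads or targeted regularization [13]. It also shows that no efficient balance test, applied to any efficiently learned representation, detects the confounding.

## 4 Examples

The masked risk can be evaluated for familiar outcome models.

**Theorem 4** (Models that resist confounding). *The following hold for every $\Gamma$.*

*(a) If $r=1$ and each $g(\cdot,t)$ is continuous with at most $N$ monotone pieces, then $\mathcal R_N(\Gamma)=0$.*

*(b) Let $Y=g(Z,T)+{}$independent Gaussian noise. If each $g(\cdot,t)-g(0,t)$ is a polynomial, or is Lipschitz and positively homogeneous of degree one, then $\mathcal R_2(\Gamma)=0$.*

Part (b) includes ReLU networks of any depth that have no hidden biases, a first layer of width $r$, and later weights that vary with the dose as in [13].

**Theorem 5** (Models that do not). *Let $\Gamma>1$ be arbitrary. In each part $r=1$.*

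*(a) For every $k$ there is a bounded one-hidden-layer ReLU network $g(z,t)$ such that, with any independent centered additive noise of finite variance, $\mathcal R_1(1)=0$ and $\mathcal R_k(\Gamma)\ge1/16$.*

*(b) For every $N\ge3$ there is a smooth link for a binary outcome, linear in the dose, with $k^\star(1)=2$ and $k^\star(\Gamma)=N$. Every link in a sup-norm ball around it has $\mathcal R_1(1)=0$ and $\mathcal R_{N-1}(\Gamma)=v(1)>0$.*

*(c) Let $\Gamma\le6/5$. For every $k$ there is a smooth link for a binary outcome with $\mathcal R_k(\Gamma)\ge1/25$ that is nevertheless learned efficiently from $O(d)$ units whenever $\pi$ depends on $X$ only through $Z$.*

In (b), $v(1)$ is the error of the best predictor that ignores the covariates. So on an open set of links, the learners of Theorem 2 recover no heterogeneity at all from $d^{N/2-\varepsilon}$ units. In (c), the hard rule uses one additional direction of $X$ that does not affect the outcome, that is, an instrument.

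## 5 Conclusion

For Gaussian covariates, the sequence $\mathcal R_k(\Gamma)$ determines how many observational units an efficient learner needs for conditional dose-response estimation. The answer can be far larger than in a trial, even when all confounders are measured and overlap is nearly perfect. The hardness statements are relative to the query and low-degree models, or to Assumption 4. We have not closed the factor $\Lambda$ between the two bounds, and we have not treated non-Gaussian covariates.

# Appendix

Sections A.1 to A.5 prove Theorems 1 to 5 in order.

## A Proofs

We use that Hermite tensors of different orders are orthogonal, and that $\mathbb E\langle h_j(X),K\rangle^2\le\|K\|_F^2$, with equality when the tensor $K$ is symmetric.

### A.1 Proof of Theorem 1

**Lemma 2.** *Let $k\ge2$ and $1\le j\le k$. Let $\zeta\in[0,1]$ have any joint law with $X$, and put $M=\mathbb E[\zeta h_j(X)]$. Let $\hat M,\hat M'$ be independent averages over $n_0\asymp d^{k/2}\log^{k+3}d$ units. Then $\mathbb E\|\hat M\hat M'^\top-MM^\top\|^2\to0$, uniformly in the joint law.*

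*Proof.* Write $h=h_j(X)$ and fix a matrix $K$ with $d^{j-1}$ rows and at most $d^k$ columns. Since $\mathbb E(a^\top ha')^2\le|a|^2|a'|^2$,
$$\|\mathbb E\,hKK^\top h^\top\|\le\|K\|_F^2,\qquad\|\mathbb E\,K^\top h^\top hK\|\le d\|K\|^2,\qquad\mathbb E\|hK\|_F^2\le d\|K\|_F^2 .$$
Multiplying by $\zeta$ and centering preserves these bounds. Gaussian hypercontractivity gives
$$\mathbb E\max_{i\le n_0}\|h_j(X_i)K\|_F^2\le C(\log d)^kd\|K\|_F^2.$$

For independent centered $d_1\times d_2$ matrices $W_i$, Theorem I of [19] gives
$$\mathbb E\Big\|\sum W_i\Big\|^2\le C\log(d_1+d_2)\max\Big\{\Big\|\sum\mathbb EW_iW_i^\top\Big\|,\Big\|\sum\mathbb EW_i^\top W_i\Big\|\Big\}+C\log^2(d_1+d_2)\,\mathbb E\max_i\|W_i\|^2 .$$
As $n_0\ge d$, it follows, with $\lambda=C\log^{k+2}d$, that
$$\mathbb E\|(\hat M-M)K\|^2\le\lambda\big(\|K\|_F^2+d\|K\|^2\big)/n_0 . \tag{3}$$

Bessel's inequality gives $\|M\|_F\le1$. Taking $K=I$ in (3) then gives $\mathbb E\|\hat M'\|^2\le2+4\lambda d^{k-1}/n_0$. Now write
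$$\hat M\hat M'^\top-MM^\top=(\hat M-M)\hat M'^\top+M(\hat M'-M)^\top .$$
Apply (3) with $K=\hat M'^\top$, conditionally on $\hat M'$, and with $K=M^\top$. Both have rank at most $d$, so $\|K\|_F^2\le d\|K\|^2$. The resulting bound is $C(\lambda d/n_0+\lambda^2d^k/n_0^2)\to0$. ∎

Call a pair $(\Sigma,\pi)$ as in Definition 1 a *$\tau$-mask* if, in place of (1),
$$\big|\mathbb E[\varphi(A,T,Y)(H^\alpha-\mathbb EH^\alpha)]\big|\le\tau$$
for all monomials $H^\alpha$ of degree at most $k$ and all 1-Lipschitz $\varphi$ bounded by 1.

**Lemma 3.** *For every $\varepsilon>0$ there is $\tau>0$ such that every $\tau$-mask has $v(\Sigma)\le\mathcal R_k(\Gamma)+\varepsilon$.*

*Proof.* Realize $A=(I-\Sigma)^{1/2}G$ and $H=\Sigma^{1/2}G'$ with fixed independent standard Gaussian vectors $G,G'$, and put $Z_\Sigma=A+H$. For square-integrable $F$, the map $\Sigma\mapsto F(Z_\Sigma,t)$ is continuous into $L^2$ of $(G,G',t)$. This is clear for bounded continuous $F$. It follows in general by approximation, because every $Z_\Sigma$ is standard Gaussian. In particular $v(\Sigma)=\|g(Z_\Sigma,t)-\mathbb E_{G'}g(Z_\Sigma,t)\|_{L^2}^2$ is continuous.

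Suppose that $(\Sigma_l,\pi_l)$ are $\tau_l$-masks with $\tau_l\to0$ and $v(\Sigma_l)>\mathcal R_k(\Gamma)+\varepsilon$. Along a subsequence $\Sigma_l\to\Sigma$, and $\pi_l\to\pi$ weak-* as functions of $(G,G',t)$. The limit is again a conditional density with values in $[\Gamma^{-1},\Gamma]$.

Take $\varphi=e^{i(\xi^\top a+\xi't+\xi''y)}$ and $F(z,t)=\int e^{i\xi''y}\mathsf P(dy\mid z,t)$. The corresponding moment is $O(\tau_l)$, and it equals the integral of $\pi_l$ against
$$(H_l^\alpha-\mathbb EH_l^\alpha)\,e^{i(\xi^\top A_l+\xi't)}F(Z_{\Sigma_l},t).$$
These functions converge in $L^1$, so the moment vanishes for $(\Sigma,\pi)$. Uniqueness of Fourier transforms gives (1). Averaging $\pi$ given $(A,H)$ leaves the law of $(A,H,T,Y)$ unchanged. We obtain a mask with $v(\Sigma)\ge\mathcal R_k(\Gamma)+\varepsilon$, a contradiction. ∎

We now analyze the algorithm. Expectations are over a fresh unit, and constants $C$ do not depend on $\delta$.

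*Step 1: each round captures the visible moments.* In round $i$, let $M_{B,j}=\mathbb E[\mathbf 1_Bh_j(X)]$ and $\Psi=\sum_{B,j}M_{B,j}M_{B,j}^\top$. Bessel's inequality gives $\operatorname{tr}\Psi\le\sum_BP(B)=1$. The numbers of rounds and cells are bounded independently of $d$. By Lemma 2, with probability tending to one, $\|\hat\Psi-\Psi\|\le1/(2\ell_i)$ in every round.

On this event, Weyl's inequality gives $w^\top\Psi w\le2/\ell_i$ whenever $w\perp S_{i+1}$ and $|w|\le1$. By Cauchy–Schwarz,
$$\sum_{B\in\mathcal B(S_i)}|M_{B,j}^\top w|\le\sqrt2\,\delta. \tag{4}$$

*Step 2: some round yields an approximate mask.* Let $A_i=UP_{S_i}X$. The increments $A_{i+1}-A_i$ are orthogonal and $\mathbb E|A_J|^2\le r$. Hence some $i<J$ has $\mathbb E|A_{i+1}-A_i|^2\le\delta^2$. Put $A=A_{i+1}$ and $H=Z-A$. These are independent Gaussian vectors. Let $\Sigma$ be the covariance of $H$.

Each coordinate of $H$ has the form $w^\top X$ with $w\perp S_{i+1}$ and $|w|\le1$. By Wick's formula, $H^\alpha-\mathbb EH^\alpha$ is a bounded linear combination of terms $\langle h_j(X),w_1\otimes\dots\otimes w_j\rangle$ with such vectors and $1\le j\le k$. So (4) gives
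$$\sum_{B\in\mathcal B(S_i)}\big|\mathbb E[\mathbf 1_B(H^\alpha-\mathbb EH^\alpha)]\big|\le C\delta .$$

Let $\varphi$ be 1-Lipschitz and bounded by 1. In $L^2(P)$, $\varphi(A,T,Y)$ is within $\delta$ of $\varphi(A_i,T,Y)$. The latter is within $C\delta$ of a function that is bounded by 1 and constant on cells, because the unbounded cell has probability at most $C\delta^2$ by Markov's inequality. Therefore $\Sigma$, together with the density $\mathbb E[\pi(t\mid X)\mid A,H]$, is a $C\delta$-mask. Fix $\varepsilon'>0$. For small $\delta$, Lemma 3 gives $v(\Sigma)\le\mathcal R_k(\Gamma)+\varepsilon'$.

*Step 3: regression.* Let $\mathcal D$ be the final partition. Before choosing $\delta$, fix a bounded Lipschitz $g_0$ within $\varepsilon'$ of $g$ in $L^2$. The function $\bar g_0(a,t)=\mathbb E\,g_0(a+H,t)$ obeys the same bounds as $g_0$, and $\|m-\bar g_0(A,T)\|_Q\le\sqrt{v(\Sigma)}+\varepsilon'$. Since $A$ is a 1-Lipschitz function of $P_{S_J}X$,
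$$\big(\mathbb E_Q\mathrm{Var}_Q(m\mid\mathcal D)\big)^{1/2}\le\sqrt{v(\Sigma)}+\varepsilon'+C_{g_0}\delta . \tag{5}$$

Let $f^\circ=\mathbb E_P[Y\mid\mathcal D]$. On a given cell, take moments under $Q$ conditioned on that cell, and let $\mu$ be the mean of $\pi$. Then $f^\circ-\mathbb Em=\mathrm{Cov}(\pi,m)/\mu$, and
$$\frac{\mathrm{Var}\,\pi}{\mu^2}\le\frac{(\Gamma-\mu)(\mu-\Gamma^{-1})}{\mu^2}\le\Lambda-1 .$$
By Cauchy–Schwarz, $\mathcal E(f^\circ)\le\Lambda\,\mathbb E_Q\mathrm{Var}_Q(m\mid\mathcal D)$.

There are boundedly many cells, and the nonnull ones have probability bounded below independently of $d$, $U$ and $\pi$. So Chebyshev's inequality gives $\|\hat f-f^\circ\|_Q\to0$ in probability, uniformly. Taking $\varepsilon'$ and then $\delta$ small in (5) proves the error bound. The operation count is immediate from the sizes of the matrices. ∎

### A.2 Proof of Theorem 2

*The hard family.* Fix a mask of order $k$ with $v=v(\Sigma)>0$. It suffices to prove the bound with $v$ in place of $\mathcal R_k(\Gamma)$. Write $\Sigma=\Sigma_0\Sigma_0^\top$ with $\Sigma_0\in\mathbb R^{r\times q}$ injective, and split $X=(G,X')\in\mathbb R^r\times\mathbb R^{d-r}$. For a uniformly random $V\in\mathbb R^{q\times(d-r)}$ with orthonormal rows, put
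$$A=(I-\Sigma)^{1/2}G,\qquad H=\Sigma_0VX',\qquad U=\big[(I-\Sigma)^{1/2},\ \Sigma_0V\big].$$
Then $UU^\top=I$, and assigning doses by the mask defines an admissible study $P_V$.

Let $P_0$ give $(G,T,Y)$ the same law as $P_V$ does, with $X'$ an independent Gaussian vector. If $p$ denotes the outcome density, the likelihood ratio is
$$L_V=\frac{dP_V}{dP_0}=\frac{\pi(t\mid A,H)\,p(y\mid A+H,t)}{\mathbb E_H[\pi(t\mid A,H)\,p(y\mid A+H,t)]}.$$
The numerator is at most $\Gamma\bar p$, so $\mathbb E_0L_V^2\le\Gamma\bar p$. Put $\bar L_V=L_V-1$. Decompose the response as $m_V=\bar m+\tilde m_V$, where $\bar m=\mathbb E_H\,g(A+H,t)$ does not depend on $V$ and $\|\tilde m_V\|_Q^2=v$.

Given $(G,T,Y)$, condition (1) says that $\bar L_V$, as a function of $VX'$, has no Hermite component of degree at most $k$. Given $(G,t)$, the function $\tilde m_V$ has no component of degree zero. Components of degree $j$ in $VX'$ and $V'X'$ pair through $(VV'^\top)^{\otimes j}$. With $\rho=\|VV'^\top\|$, this gives
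$$|\langle\bar L_V,\bar L_{V'}\rangle_0|\le\Gamma\bar p\,\rho^{k+1},\qquad|\langle\tilde m_V,\tilde m_{V'}\rangle_Q|\le v\rho. \tag{6}$$

Let $V'$ be an independent copy of $V$, and put $\rho_0=d^{b-1/2}$. Each entry of $VV'^\top$ is distributed as a coordinate of a random unit vector. Hence, for some $c>0$,
$$\Pr(\rho>\rho_0\mid V)\le\beta:=Ce^{-cd^{2b}},\qquad n\rho_0^{k+1}\le d^{-\varepsilon/2}. \tag{7}$$

*Statistical queries.* Fix the learner's internal randomness, and answer each query $\varphi$ by $\mu_0=\mathbb E_0\varphi$ for as long as this is valid. Let $\mu_V$ be the mean under $P_V$, and $\Delta_V=\mu_V-\mu_0=\langle\varphi-\mu_0,\bar L_V\rangle_0$. If the answer is invalid for $V$, then
$$\mathrm{Var}_0\,\varphi\le\mu_0(1-\mu_0)\le\mu_V(1-\mu_V)+|\Delta_V|\le2n\Delta_V^2 .$$
Let $\Omega$ be the set of such $V$ with $\Delta_V$ of a given sign, and suppose $\Pr(\Omega)>0$. Averaging over $\Omega$, and using Cauchy–Schwarz, (6) and (7), we get
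$$\frac1{2n}\le\big\|\mathbb E[\bar L_V\mid\Omega]\big\|_0^2\le\Gamma\bar p\Big(\rho_0^{k+1}+\frac\beta{\Pr(\Omega)}\Big).$$
So $\Pr(\Omega)\le Cn\beta$ for large $d$. By a union bound, with probability $1-o(1)$ all answers are valid, and the output is a function $f$ that does not depend on $V$.

Let $e$ be the unit vector of $L^2(Q)$ along $f-\bar m$, or zero if $f=\bar m$. Then $\mathcal E(f)\ge v-\langle e,\tilde m_V\rangle_Q^2$. Moreover,
$$\mathbb E\langle e,\tilde m_V\rangle_Q^2\le\|\mathbb E\,\tilde m_V\otimes\tilde m_V\|_{\rm HS}=\big(\mathbb E\langle\tilde m_V,\tilde m_{V'}\rangle_Q^2\big)^{1/2}=o(1).$$
This proves the first claim.

*Low degree.* Now $L_V\ge c_0:=\frac12(\Gamma\bar p)^{-2}$. Let $D\le d^b$. Fix $(x,t)$, and let $F=\hat f(x,t)-\bar m(x,t)$ have Hoeffding decomposition $\sum_{|I|\le D}F_I$ under $P_0^n$. Thus $F_I$ depends on the units in $I$ and has $P_0$-mean zero in each of them. Put
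$$\|F\|_*^2=\sum_Ic_0^{|I|}\|F_I\|_0^2.$$
Below, $\mathbb E$ averages over $V$ and over data from $P_V^n$.

Generate unit $i$ by drawing $\xi_i\sim\mathrm{Bernoulli}(c_0)$. Sample it from $P_0$ if $\xi_i=1$, and from $(P_V-c_0P_0)/(1-c_0)$ otherwise. Let $\tilde F=\sum_IF_I\prod_{i\in I}\xi_i$. Its terms are orthogonal, so $\mathbb E\tilde F^2=\|F\|_*^2$. With $\nu_j=\mathbb E_V\bar L_V^{\otimes j}$,
$$\mathbb E[F\tilde F]=\sum_{I\subseteq I'}c_0^{|I|}\big\langle F_{I'},F_I\otimes\nu_{|I'\setminus I|}\big\rangle_0\ \ge\ \|F\|_*^2\Big(1-\sum_{j=1}^D(nD/c_0)^{j/2}\|\nu_j\|_0\Big).$$
The inequality is Cauchy–Schwarz: a set has at most $n^j$ supersets with $j$ more elements, and at most $D^j$ subsets with $j$ fewer.

By (6) and (7), $\|\nu_j\|_0^2\le(\Gamma\bar p)^j(\rho_0^{(k+1)j}+\beta)$. Also $nD\rho_0^{k+1}\le d^{-\varepsilon/4}$ and $D^2\beta(CnD)^D\to0$. So the sum over $j$ is $o(1)$. Since $\mathbb E[F\tilde F]\le(\mathbb EF^2)^{1/2}\|F\|_*$, we get $\|F\|_*\le2(\mathbb EF^2)^{1/2}$ for large $d$.

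Next,
$$\mathbb E[F\tilde m_V(x,t)]=\sum_I\big\langle F_I,\mathbb E_V[\tilde m_V(x,t)\bar L_V^{\otimes|I|}]\big\rangle_0\le\|F\|_*\,a(x,t),$$
where $a(x,t)^2=\sum_{j\le D}(n/c_0)^j\|\mathbb E_V[\tilde m_V(x,t)\bar L_V^{\otimes j}]\|_0^2$. By (6) and (7),
$$\int a^2dQ\le v\sum_{j=0}^D(n\Gamma\bar p/c_0)^j\,\mathbb E\rho^{1+(k+1)j}=o(1).$$
Finally,
$$\mathbb E(F-\tilde m_V)^2\ge\mathbb EF^2-4a(\mathbb EF^2)^{1/2}+\mathbb E\tilde m_V^2\ge\mathbb E\tilde m_V^2-4a^2.$$
Integrating over $(x,t)$ gives $\mathbb E\,\mathcal E(\hat f)\ge v-o(1)$. ∎

### A.3 Proof of Theorem 3

The Poisson kernel expansion gives
$$\frac1{1-\eta\cos\alpha}=a_0+2\sum_{j\ge1}a_j\cos j\alpha,\qquad a_j=\frac1{\sqrt{1-\eta^2}}\Big(\frac\eta{1+\sqrt{1-\eta^2}}\Big)^j .$$
In particular $a_1\ge\eta/2$. Put $\Delta=\omega_2-\omega_1\in[\frac12,1]$. Multiplying out in (2),
$$g(z,t)=\tfrac{a_1}8\big[\sin\Delta z+s(2t-1)\big]+g_{\rm high}(z,t).$$
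Here $g_{\rm high}$ is a trigonometric series in $z$ whose coefficients have bounded absolute sum and whose frequencies are all at least $\omega_1-1$. Both $\mathbb E\,g_{\rm high}(Z,t)$ and $\mathbb E\,Zg_{\rm high}(Z,t)$ are therefore $O(e^{-d})$. The average effect is $sa_1/4+O(e^{-d})$, as claimed.

*(a)* In a trial, $\mathbb E[YX]=\kappa u$, where $\kappa=\frac{a_1}8\Delta e^{-\Delta^2/2}+O(e^{-d})\ge\eta/40$. Also $\mathbb E[Y(2T-1)]=sa_1/24+O(e^{-d})$. Let $\hat u$ be the normalized sample mean of $YX$, and let $\hat s$ be the sign of the sample mean of $Y(2T-1)$. Then
$$\mathbb E|\hat u-u|^2\le \frac{Cd}{n\eta^2},\qquad \Pr(\hat s\ne s)\le \frac C{n\eta^2}.$$
The link is bounded and $O(d)$-Lipschitz in $z$, so substituting $(\hat u,\hat s)$ into (2) gives the stated error.

*(b)* Argue as for Lemma 1, with a net of mesh proportional to $1/d$ for $u$, and both signs.

*(c)* We simulate one unit from the pairs of Assumption 4. Choose $i\in\{1,2\}$ uniformly and take $N_i$ fresh pairs. Set $X=N_i^{-1/2}\sum_l X_l$ and $\Theta=\sum_l\Theta_l$. Let $\lambda_i=e^{-N_i/(2d^2)}$, which exceeds $\frac12$ for large $d$. Draw $(T,Y)\in[0,1]\times\{-1,1\}$ from the density
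$$\tfrac12\Big[1+\tfrac2{\lambda_1}\Big(\tfrac{ys(2t-1)}8-\eta\Big)\cos(\Theta-2\pi t)\Big]\quad\text{if }i=1,$$
$$\tfrac12\Big[1+\tfrac y{4\lambda_2}\sin(\Theta-2\pi t)\Big]\quad\text{if }i=2.$$
Both expressions are nonnegative and have total mass one.

In the planted case, $X$ is standard Gaussian and independent of $i$. Moreover $\Theta=\omega_iu^\top X+e'$ modulo $2\pi$, with independent $e'\sim N(0,N_i/d^2)$. Averaging over $e'$ cancels the factor $1/\lambda_i$. Averaging over $i$ then gives exactly $\pi(1+yg)/2$, which is the study (2).

In the null case, $\Theta$ is uniform and independent of $X$, and hence so is $(T,Y)$. This proves indistinguishability. The null law is the same for both signs, which proves the claim about $s$.

Clip $\hat f$ to $[-1,1]$, which cannot increase its error. Consider the test that trains $\hat f$, draws a fresh unit, and accepts with probability $(1+Y\hat f(X,T))/2$. In the null case it accepts with probability $\frac12$. So $\mathbb E[Y\hat f]=o(1)$ in the study, and
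$$\mathbb E\,\mathcal E(\hat f)\ge\frac{\mathbb E_Pg^2-2\,\mathbb E[Y\hat f]}{1+\eta}\ge\frac{\mathbb E_Q(\pi g)^2}{(1+\eta)^2}-o(1).$$
Direct integration gives $\mathbb E_Q(\pi g)^2=\frac1{64}(\frac12+\frac16)+o(1)=\frac1{96}+o(1)$. Finally, $\mathcal E(0)\le(1-\eta)^{-2}\,\mathbb E_Q(\pi g)^2$. ∎

### A.4 Proof of Theorem 4

By overlap, the law of $(A,H,T)$ under a mask has the same null sets as the law with an independent uniform dose.

*(a)* Take a mask of order $N$ with $\Sigma>0$, and condition on $(A,T)=(a,t)$. Then $H$ has a positive density. By (1), $Y$ is uncorrelated with every polynomial in $H$ of degree at most $N$. So
$$F(h)=g(a+h,t)-\mathbb E[Y\mid a,t]$$
is orthogonal to all such polynomials. But $F$ changes sign at most $N$ times, so some nonzero polynomial $p$ of degree at most $N$ has $pF\ge0$. Hence $F=0$ almost everywhere, and $v(\Sigma)=0$.

*(b)* Take a mask of order 2 and put $Y_0=g(A+H,T)$. By (1), $\mathbb E[(|H|^2-\operatorname{tr}\Sigma)e^{i\xi Y}\mid A,T]=0$ for every $\xi$. Dividing by the characteristic function of the noise replaces $Y$ by $Y_0$. Therefore
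$$\mathbb E[|H|^2\mid A,T,Y_0]=\operatorname{tr}\Sigma .$$

Let $K(a,t)=\max\{|g(a+h,t)-g(a,t)|:|h|^2\le\operatorname{tr}\Sigma\}$. The event $|Y_0-g(A,T)|>K(A,T)$ is determined by $(A,T,Y_0)$, and it forces $|H|^2>\operatorname{tr}\Sigma$. So it is null. Thus, for almost every $(a,t)$, the function $h\mapsto g(a+h,t)-g(a,t)$ is bounded by $K(a,t)$ on the range of $\Sigma$.

In the polynomial case, this function is therefore constant, and hence zero. In the Lipschitz case, $K(a,t)$ is bounded in $a$. By continuity, $(a,h)\mapsto g(a+h,t)-g(a,t)$ is then bounded on the linear space supporting $(A,H)$, and homogeneity makes it zero. In both cases $v(\Sigma)=0$. ∎

### A.5 Proof of Theorem 5

Throughout, $W\sim N(0,1)$. For $r=1$ and $\Gamma=1$, any mask of order one satisfies $0=\mathbb E[YH\mid T=t]=\Sigma\,\mathbb E[Wg(W,t)]$. Consequently,
$$\mathcal R_1(1)=0\quad\text{whenever }\mathbb E[Wg(W,t)]\ne0\text{ on a set of doses of positive measure.} \tag{8}$$

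*(a)* Let $\chi$ be the piecewise linear hat of height 1 on $[0,\frac14]$. For a large integer $\omega$, put
$$g(z,t)=\sum_{|i|\le\omega^2}\chi(\omega z-t/2-i).$$
This is a one-hidden-layer ReLU network with values in $[0,1]$. The function $t\mapsto\mathbb E[Wg(W,t)]$ is analytic on $\mathbb R$ and positive for large $t$, so (8) applies. We construct a mask with $\Sigma=1$ and $\pi=1+\phi_1+\phi_2$.

For fixed $t$ and $\theta\in(0,\frac14)$, give the points $z_i=(\theta+t/2+i)/\omega$, $|i|\le\omega^2$, the weights $\gamma(z_i)/\omega$. Weighted sums are then Riemann sums for Gaussian integrals. As $\omega\to\infty$, uniformly in $(\theta,t)$, the weighted sums of $\mathrm{He}_1,\dots,\mathrm{He}_k$ tend to zero, and their Gram matrix on $[-1,1]$ tends to a positive definite limit. So there is a combination $\phi_1(z_i,t)$ of the functions $\mathrm{He}_j\mathbf 1_{[-1,1]}$, with coefficients that depend on $(\theta,t)$ and are uniformly $o(1)$, such that
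$$\sum_i\gamma(z_i)\big(1+\phi_1(z_i,t)\big)\mathrm{He}_j(z_i)=0,\qquad1\le j\le k. \tag{9}$$

This defines $\phi_1$ on $\{g>0\}$. For each $z$, at least half of the doses have $g=0$. Extend $\phi_1$ by a constant on those doses so that $\int\phi_1dt=0$. The extension is still uniformly $o(1)$.

Let $e_j(t)=\mathbb E[\phi_1(W,t)\mathrm{He}_j(W)]$. These functions are uniformly $o(1)$ and integrate to zero. On the set $\{z\in[-1,1]:\omega z\bmod1\ge\frac34\}$, the link vanishes at every dose. The Gram matrix of $\mathrm{He}_1,\dots,\mathrm{He}_k$ on this set has a positive definite limit. So the set supports uniformly bounded functions $u_j$ with $\mathbb E[u_j\mathrm{He}_l]=\mathbf 1_{j=l}$. Put $\phi_2=-\sum_je_j(t)u_j(z)$.

For large $\omega$, $\pi$ is a conditional density with values in $[\Gamma^{-1},\Gamma]$, and $\mathbb E[\pi\,\mathrm{He}_j]=0$ for each $t$. Since $g(z_i,t)=\chi(\theta)$, integrating (9) over $\theta$ gives $\mathbb E[\pi\,\mathrm{He}_j\,\varphi(g)]=0$ for every bounded $\varphi$ with $\varphi(0)=0$. Together these show $\mathbb E[\mathrm{He}_j(Z)\mid T,g(Z,T)]=0$, which implies (1) for any independent noise. Finally, $v(1)\to\frac1{12}-\frac1{64}>\frac1{16}$.

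The remaining parts use one more lemma.

**Lemma 4.** *For every $k$ and $\mu>0$ there are $\epsilon_0,C>0$ with the following property. Let $|\psi_0|,|\psi_1|\le1$, and suppose that the functions $1,\mathrm{He}_j,\psi_0\mathrm{He}_j,\psi_1\mathrm{He}_j$ $(1\le j\le k)$ have Gram matrix at least $\mu I$ in $L^2(\gamma)$. Suppose also that $|g(w,t)-\psi_0(w)-t\psi_1(w)|\le\epsilon_0$ and $|\mathbb E[g(W,t)\mathrm{He}_j(W)]|\le\epsilon$ for all $w,t,j$. Then there is $\pi(w,t)$ with $|\pi-1|\le C\epsilon$ and $\int\pi\,dt=1$ such that, for every $t$ and $1\le j\le k$,*
$$\mathbb E[\pi\,\mathrm{He}_j]=\mathbb E[\pi g\,\mathrm{He}_j]=0 .$$

For $Y\in\{-1,1\}$ with mean $g$, these identities say precisely that $\mathbb E[\mathrm{He}_j(W)\mid T,Y]=0$.

*Proof.* On a large interval depending only on $k$ and $\mu$, the Gram matrix is at least $\mu I/2$. The dual basis supported on that interval is uniformly bounded. Let $u_{lj}$ be its element dual to $\psi_l\mathrm{He}_j$. For bounded $c:[0,1]\to\mathbb R^k$, put
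$$c^{(1)}(t)=12\big(t-\tfrac12\big)\int_0^1c,\qquad c^{(0)}(t)=c(t)-t\,c^{(1)}(t),\qquad \mathcal Sc=\sum_{l,j}c^{(l)}_j(t)\,u_{lj}(w).$$
Both $c^{(0)}$ and $c^{(1)}$ integrate to zero, so $\int\mathcal Sc\,dt=0$. Also $\mathbb E[(\mathcal Sc)\mathrm{He}_j]=0$.

The map $c\mapsto(\mathbb E[(\mathcal Sc)\,g\,\mathrm{He}_j])_j$ is the identity when $g=\psi_0+t\psi_1$. For small $\epsilon_0$, it is within $\frac12$ of the identity in the operator norm on bounded functions. So some $c$ of size $O(\epsilon)$ is mapped to $-(\mathbb E[g\,\mathrm{He}_j])_j$. Take $\pi=1+\mathcal Sc$. ∎

*(b)* Let $b_0,b_1\ge0$ be nonzero smooth functions supported in $(0,\frac13)$ and $(\frac23,1)$ respectively. Define
$$\psi_l(z)=c\int_{-\infty}^z\frac1{\gamma(w)}\sum_{i=0}^{N-1}(-1)^i\binom{N-1}ib_l(w-i)\,dw,$$
with $c>0$ so small that $|\psi_l|\le\frac14$. A finite difference of order $N-1$ annihilates polynomials of lower degree. Hence $\mathbb E[\psi_l\mathrm{He}_j]=\mathbb E[\psi_l'\mathrm{He}_{j-1}]=0$ for $1\le j<N$.

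Suppose that $p+p_0\psi_0+p_1\psi_1=0$ for polynomials $p,p_0,p_1$. Looking at $z<0$ gives $p=0$. Looking at $[\frac13,\frac23]$ then gives $p_0=0$, and so $p_1=0$. Thus the Gram condition of Lemma 4 holds with $k=N-1$ and some $\mu>0$.

Let $g=\psi_0+t\psi_1+\epsilon\int_{-\infty}^zb_0$ for a small $\epsilon>0$. Then $\mathbb E[Wg(W,t)]=\epsilon\,\mathbb E\,b_0(W)>0$. For every link sufficiently close to $g$, (8) applies, and Lemma 4 gives a mask of order $N-1$ with $\Sigma=1$. Since $v(\Sigma)\le v(1)$ for all $\Sigma$, we obtain $\mathcal R_{N-1}(\Gamma)=v(1)>0$. Each $g(\cdot,t)$ has $N$ monotone pieces, so Theorem 4(a) gives $k^\star(\Gamma)=N$ for $g$ itself.

*(c)* For small $\sigma>0$, let
$$g(z,t)=\tfrac14\big[\sin z+\cos(z/\sigma^2)+t\cos(2z/\sigma^2)\big].$$
If $\pi$ depends only on $Z$, then $\mathbb E[YX]=\mathbb E[YZ]\,U^\top$, and
$$\mathbb E[YZ]\ge\tfrac14e^{-1/2}-\tfrac34(\Gamma-1)\,\mathbb E|Z|>0.03 .$$
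So the sample mean of $YX$ recovers $U$, and hence the response, to any fixed accuracy from $O(d)$ units.

Now take $\Sigma=\sigma^2$ and $H=\sigma W$. For each $a$, write $g(a+\sigma w,t)=\psi_0(w)+t\psi_1(w)$. As $\sigma\to0$, the Riemann–Lebesgue lemma gives, uniformly in $a$ and $t$, that $\mathbb E[g(a+\sigma W,t)\mathrm{He}_j(W)]\to0$ for $1\le j\le k$. It also gives, for fixed polynomials $p,p_0,p_1$,
$$\mathbb E(p+p_0\psi_0+p_1\psi_1)^2-\mathbb E\big(p+\tfrac14p_0\sin a\big)^2-\tfrac1{32}\mathbb E(p_0^2+p_1^2)\to0 .$$
So for small $\sigma$ the Gram condition of Lemma 4 holds with a constant $\mu$ that does not depend on $a$ or $\sigma$. Apply the lemma for each $a$; its construction is measurable in $a$. For small $\sigma$ this yields a mask of order $k$, and
$$v(\sigma^2)\to\tfrac1{32}\big(1+\tfrac13\big)=\tfrac1{24}>\tfrac1{25}.\qquad∎$$
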